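# It Only Takes a Moment: Noise-Oblivious Robustness with Logarithmically Many Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax regret optimization and the adversarial moment method both learn a hypothesis that is close to the conditional expectation on each of $M$ groups, however the label noise varies between groups. Both solve at least one regression problem per group. The moment method has been reported to be faster in experiments, and we ask whether it has a provable advantage. For overlapping groups, we show that it has an exponential one. Over any convex hypothesis class, $O(\log M)$ regression calls construct a single adversary that serves every group and delivers the moment method's noise-oblivious guarantee. Minimizing the worst-case regret with the same oracles requires $\Omega(M)$ calls. The algorithm audits all groups at once by regressing on Gaussian noise. For finite, non-convex classes, we show that $\widetilde\Theta(\sqrt M)$ calls are necessary and sufficient.

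## 1 Introduction

A regression model is often expected to be accurate on many overlapping subpopulations $D_1,\dots,D_M$. Minimizing the largest loss $L_j(h)=\mathbb E_{D_j}[(Y-h(X))^2]$ serves this purpose poorly, since the noisiest group can dictate the solution. Hastings, Jung, Peale and Syrgkanis (2024) propose to judge a hypothesis by its worst-group distance to $h_0(X)=\mathbb E[Y|X]$ instead. For a hypothesis class $\mathcal H$, write
$$\mathrm{OPT}=\inf_{h\in\mathcal H}\max_j\|h-h_0\|^2_{L^2(D_j)},\qquad \epsilon=\max_j\inf_{h\in\mathcal H}\|h-h_0\|^2_{L^2(D_j)}\le \mathrm{OPT}.$$
They study the adversarial moment problem
$$\min_{h\in\mathcal H}\max_j\max_{f\in\mathcal F}\ \mathbb E_{D_j}\big[2(Y-h(X))f(X)-f(X)^2\big].\tag{1}$$
When $\mathcal F$ contains the star hull of $\mathcal H-\mathcal H$, they prove that its solution satisfies
$$\max_j\|h-h_0\|^2_{L^2(D_j)}\le \mathrm{OPT}+\epsilon.\tag{2}$$
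The minimax regret optimization (MRO) of Agarwal and Zhang (2022), which minimizes $\max_j[L_j(h)-\min_{h'\in\mathcal H}L_j(h')]$, also satisfies (2).

The case for moments is therefore computational. MRO begins by fitting one model per group, and Agarwal and Zhang asked for a better dependence on the number of groups. Hastings et al. report savings from training one network as the adversary for all groups. Their provable algorithms, however, make $M$ regression calls per iteration for convex classes and invert $M$ matrices for linear ones. This leaves a basic question.

> *How many regressions does the guarantee (2) cost, and is it fewer than minimax regret costs?*

There is room for a gap. Take any baselines $\beta_j$ with
$$L_j(h_0)\le\beta_j\le\min_{h\in\mathcal H}L_j(h).\tag{3}$$
Then the minimizer of $\max_j[L_j(h)-\beta_j]$ satisfies (2). MRO insists on the right endpoint of each interval. A moment adversary that may leave $\mathcal H-\mathcal H$ can use the interior: playing $f=p-h$ earns exactly $L_j(h)-L_j(p)$. So it is enough to find one predictor $p$, not necessarily in $\mathcal H$, that competes with $\mathcal H$ on every group. The difficulty is to certify this without running a regression on each group.

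### Our Contributions

We work in the setting of Agarwal and Zhang, where the groups are known, bounded reweightings of one population. Here we treat the weight bound and the additive error as constants.

1. For every convex class, $O(\log M)$ calls achieve (2), up to that additive error and a sampling error (Section 3.1). For linear classes this also reduces the running time (Section 3.2).
2. Minimax regret over convex classes requires $M/4-5$ calls, so the linear dependence of MRO is optimal. The same bound holds for (1) with $\mathcal F$ exactly $\mathcal H-\mathcal H$, so enlarging the adversary is essential (Section 4).
3. For finite classes, $\widetilde O(\sqrt M)$ calls suffice (Section 3.3). With polynomially many samples, $\widetilde\Omega(\sqrt M)$ calls are necessary, even for randomized and improper learners (Section 4).

### 1.1 Related Work

**Distributionally Robust Optimization.** Worst-group *loss* can be minimized with $O(\log M)$ oracle calls by multiplicative weights (Chen et al., 2017), and we use this as our last step. The regret-based methods of Agarwal and Zhang (2022), Zhang et al. (2024) and Mo et al. (2024) all fit a separate model for each group. We know of no earlier algorithm that attains (2) over general classes with $o(M)$ calls.

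**Multi-group Learning & Multi-accuracy.** Finding our $p$ is an empirical multi-group learning problem (Rothblum and Yona, 2021; Tosh and Hsu, 2022). Deng, Hsu and Liu (2024) and Okoroafor (2026) avoid enumerating groups by assuming an oracle that optimizes *jointly* over a group and a hypothesis. With an oracle for the hypothesis class alone, Okoroafor makes one call per group of non-negligible mass, which is $M$ calls here. Our oracles never search over groups. Our outer loop is the boosting argument of Hébert-Johnson et al. (2018) and Kim, Ghorbani and Zou (2019). Using the boosted predictor for a later optimization is in the spirit of omniprediction (Gopalan et al., 2022). What is new is how a violated group is found.

**Random Probes.** Gaussian integration by parts (Stein, 1981) underlies Monte Carlo estimates of the divergence of a black-box denoiser (Ramani, Blu and Unser, 2008). Spielman and Srivastava (2011) use logarithmically many linear solves to estimate many quadratic forms. Lemma 2.3 combines these ideas for projections onto arbitrary symmetric convex sets. Our lower bounds follow the hidden-point tradition of Nemirovski and Yudin (1983).

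## 2 Auditing All Groups via Regression on Noise

Labels and hypotheses take values in $[-\frac12,\frac12]$. We observe $n$ i.i.d. samples $(X_i,Y_i)$ from a distribution $P$. Throughout, $M\ge2$ and $\gamma,\zeta\in(0,\frac12)$.

**Assumption 2.1 (Overlap).** Each group has the form $dD_j=w_j(x)\,dP$ with $0\le w_j\le B$, and the learner observes the weights $w_j(X_i)$.

Subpopulations of mass at least $1/B$ are the main example. Our final hypotheses do not use the weights at test time.

We identify a function with its vector of values on the sample, and we multiply vectors coordinatewise. Set
$$\langle u,v\rangle=\frac1n\sum_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \hat L_j(h)=\langle w_j,(Y-h)^2\rangle,\qquad v_j=w_j/B.$$
We assume that $\mathcal H$ is closed as a subset of $\mathbb R^n$.

**Definition 2.2 (Oracle Call).** A call specifies $c\in\mathbb R^n$ and $a\in\mathbb R^n_{\ge0}$. It returns a maximizer of $\sum_i[c_ih(X_i)-a_ih(X_i)^2]$ over $\mathcal H$. When $\mathcal H$ is convex, a call may instead maximize over $\mathcal F=\mathcal H-\mathcal H$. An algorithm must work for every rule that breaks ties as a function of the query and the covariates.

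This covers weighted least squares and linear optimization. For convex classes it includes both oracles of Hastings et al.

For a compact convex set $\mathcal K\subset\mathbb R^n$, define the moment violation of a residual $b$ by
$$V_{\mathcal K}(b)=\max_{f\in\mathcal K}\ 2\langle b,f\rangle-\|f\|^2.$$
The maximizer is the projection of $b$ onto $\mathcal K$. Computing $M$ violations directly thus takes $M$ calls. Our key lemma shows that one call gives information about all of them, provided we allow the adversary class to be dilated.

**Lemma 2.3 (Fitting Noise).** *Let $\mathcal F\subset\mathbb R^n$ be compact, convex and symmetric. Let $\Lambda\ge1$, and let $\Pi$ be the projection onto $\Lambda\mathcal F$. Let $g$ be standard Gaussian, with respect to $\langle\cdot,\cdot\rangle$, on a subspace $\mathcal S$ of dimension at most $M$. For $b\in\mathcal S$ with $\|b\|\le1$, put*
$$\Gamma(b)=\langle g,b\rangle\langle\Pi g,b\rangle,\qquad s(b)=\mathbb E\,\Gamma(b).$$
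*Then*
$$V_{\mathcal F}(b)-\frac M\Lambda\ \le\ s(b)\ \le\ V_{\Lambda\mathcal F}(b),\qquad \mathbb E\,\Gamma(b)^2\le6\,s(b).$$

*Proof.* Write $t=\langle g,b\rangle$, $Z=\langle\Pi g,b\rangle$, $\phi=\mathbb E[t\,\Pi g]$ and $s=s(b)=\langle\phi,b\rangle$.

Projections satisfy $\|\Pi x-\Pi y\|^2\le\langle\Pi x-\Pi y,x-y\rangle$. Hence the restriction of $\Pi$ to $\mathcal S$ has a derivative $\Pi'$ almost everywhere, and $\|\Pi'x\|^2\le\langle\Pi'x,x\rangle$ for $x\in\mathcal S$. Let $u=\langle\Pi'b,b\rangle\in[0,1]$. Gaussian integration by parts gives $\phi=\mathbb E[\Pi'b]$, so
$$s=\mathbb E u\ge\mathbb E\|\Pi'b\|^2\ge\|\phi\|^2.$$

*Upper bound.* Since $\mathbb E|t|\le1$ and $\Lambda\mathcal F$ is convex and symmetric, $\phi\in\Lambda\mathcal F$. Therefore $V_{\Lambda\mathcal F}(b)\ge2s-\|\phi\|^2\ge s$.

*Lower bound.* Fix $f\in\mathcal F$. The optimality of $\Pi g$ against $\pm\Lambda f$ gives
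$$\Lambda|\langle g-\Pi g,f\rangle|\le\langle g-\Pi g,\Pi g\rangle\le\|g\|^2/4.$$
We have $b-\phi=\mathbb E[t(g-\Pi g)]$ and $\mathbb E[|t|\|g\|^2]\le(\mathbb E\|g\|^4)^{1/2}\le2M$. It follows that $|\langle b-\phi,f\rangle|\le M/(2\Lambda)$, and so
$$2\langle b,f\rangle-\|f\|^2\le 2\langle\phi,f\rangle-\|f\|^2+M/\Lambda\le\|\phi\|^2+M/\Lambda\le s+M/\Lambda.$$

*Second moment.* Let $A:\mathcal S\to\mathcal S$ be $\Pi'$ followed by the orthogonal projection onto $\mathcal S$. It satisfies $\|Ax\|^2\le\langle Ax,x\rangle$ for all $x$. This condition is equivalent to $\|2A-I\|_{\rm op}\le1$, so it also holds for $A^*$. The gradient of $Z$ is $A^*b$, and $\mathbb EZ=0$ because $\Pi$ is odd. By the Gaussian Poincaré inequality, $\mathbb EZ^2\le\mathbb E\|A^*b\|^2\le\mathbb Eu=s$. Integrating by parts again,
$$\mathbb E[t^2Z^2]=\|b\|^2\,\mathbb EZ^2+2\,\mathbb E[tZu]\le s+\tfrac12\mathbb E[t^2Z^2]+2\,\mathbb Eu^2.$$
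Since $\mathbb Eu^2\le s$, we get $\mathbb E[t^2Z^2]\le6s$. ∎

Computing $\Pi g$ takes one call: regress $g/\Lambda$ on $\mathcal F$ and multiply the result by $\Lambda$. The same vector serves every $b\in\mathcal S$, and the variance bound involves neither $M$ nor $\mathcal F$.

## 3 Efficient Computation

We first record the empirical form of (3). Let
$$\upsilon=\max_j\sup_{h\in\mathcal H\cup\{h_0\}}|\hat L_j(h)-L_j(h)|.$$
Proofs for this section are in Appendix A.

**Lemma 3.1 (Baselines Suffice).** *Suppose $p_1,\dots,p_M\in\mathbb R^n$ satisfy*
$$\hat L_j(h_0)-\rho\ \le\ \hat L_j(p_j)\ \le\ \min_{h\in\mathcal H}\hat L_j(h)+\gamma\quad\text{for all }j.\tag{4}$$
*Then $O(B^2\gamma^{-2}\log M)$ further calls produce $\hat h\in\mathrm{conv}(\mathcal H)$ with*
$$\max_j\|\hat h-h_0\|^2_{L^2(D_j)}\le\mathrm{OPT}+\epsilon+2\gamma+\rho+4\upsilon.$$

### 3.1 Convex Spaces

Let $\mathcal H$ be convex and $\mathcal F=\mathcal H-\mathcal H$. Set
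$$\alpha=\frac{\gamma}{10B},\quad \Lambda=\frac M{\alpha^2},\quad N=\Big\lfloor\frac4{\alpha^2}\Big\rfloor+1,\quad k_1=\Big\lceil\frac{48}{\alpha^2}\Big\rceil,\quad k_2=\Big\lceil8\log\frac{MN}\zeta\Big\rceil.$$

**Algorithm 1 (Shared Adversary).** Obtain $h^\circ\in\mathcal H$ from a call that ignores the labels, and set $p=h^\circ$. Run at most $N$ of the following rounds, then output $p$. In each round let $b_j=v_j(Y-p)$.

1. If some $j$ has $\langle b_j,h^\circ-p\rangle>\alpha$, set $p\leftarrow p+\frac\alpha4v_j(h^\circ-p)$ and end the round.
2. Draw $k_1k_2$ independent standard Gaussians $g$ on $\mathrm{span}(b_1,\dots,b_M)$, and compute each $\Pi g$. For every $j$, let $\hat s_j$ be the median of $k_2$ averages of $k_1$ values of $\Gamma(b_j)$.
3. If all $\hat s_j\le\alpha^2$, stop. Otherwise choose $j$ with $\hat s_j>\alpha^2$ and set $p\leftarrow p+v_j\,\Pi b_j$.

**Theorem 3.2 (One Adversary for All Groups).** *Algorithm 1 makes $O\big((B/\gamma)^4\log\frac{MB}{\gamma\zeta}\big)$ calls. On every sample, with probability at least $1-\zeta$,*
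$$\hat L_j(p)\le\hat L_j(h+f)+\gamma\qquad\text{for all }j\in[M],\ h\in\mathcal H,\ f\in\mathcal F.$$

The empirical payoff of a test function $f$ in (1) is $\hat L_j(h)-\hat L_j(h+f)$. So the theorem says that $p-h$ does as well as the best response in $\mathcal F$, up to $\gamma$, on every group and against every hypothesis. The adversary is trained once and never updated.

It remains to show that $p$ has not fitted the label noise. Let $\hat{\mathcal R}(\mathcal G)=\mathbb E_\sigma\sup_{f\in\mathcal G}\langle\sigma,f\rangle$ denote empirical Rademacher complexity. The relevant quantity is the localized complexity
$$\mathfrak R=\hat{\mathcal R}(\mathcal F_*),\qquad \mathcal F_*=\{f\in M\alpha^{-3}\mathcal F:\ \|f\|\le1\}.$$

**Theorem 3.3 (MSE Guarantee, Convex Spaces).** *Let $\mathcal H$ be convex. There is an algorithm that makes $O\big((B/\gamma)^4\log\frac{MB}{\gamma\zeta}\big)$ calls and returns $\hat h\in\mathcal H$ such that, with probability at least $1-\zeta$,*
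$$\max_j\|\hat h-h_0\|^2_{L^2(D_j)}\le\mathrm{OPT}+\epsilon+2\gamma+O\Bigg(\frac{B^2}\gamma\,\mathfrak R+\frac{B^3}{\gamma^2}\sqrt{\frac{\log(M/\zeta)}n}\Bigg).$$

We always have $\mathfrak R\le2M\alpha^{-3}\hat{\mathcal R}(\mathcal H)$. Polynomially many samples therefore suffice whenever $\hat{\mathcal R}(\mathcal H)$ decays polynomially in $n$. If $\mathcal H$ lies in a $d$-dimensional space, known or not, then $\mathfrak R\le\sqrt{d/n}$. In that case the sample size is also logarithmic in $M$.

### 3.2 Linear Spaces

Suppose that the convex class $\mathcal H$ lies in the span of $d$ known features. We may then take $\Pi$ to be the orthogonal projection onto that span, and draw $g$ on all of $\mathbb R^n$. The proof of Lemma 2.3 applies with the span in place of $\Lambda\mathcal F$. The term $M/\Lambda$ disappears, because $g-\Pi g$ is orthogonal to $\mathcal F$. Theorems 3.2 and 3.3 then hold with $\mathcal F_*$ equal to the unit ball of the span.

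After one orthonormalization, each Gaussian draw costs $O(n(d+M))$ operations. For fixed $B,\gamma,\zeta$, all $M$ baselines are computed in time
$$O\big(nd^2+n(d+M)\log M\big).$$
Forming the $M$ group Gram matrices directly takes on the order of $Mnd^2$ operations.

### 3.3 Finite Spaces

Without convexity, Lemma 2.3 is unavailable. We instead audit batches of $\sqrt M$ groups by adding their residuals with random signs. A violated group then yields an update that reduces the squared residual by order $1/\sqrt M$. The updates are shared between batches, so there are only $O(\sqrt M)$ of them in total.

**Theorem 3.4 (MSE Guarantee, Finite Spaces).** *Let $2\le|\mathcal H|<\infty$. There is an algorithm that makes $O\big((B/\gamma)^2\sqrt M\log\frac{MB}{\gamma\zeta}\big)$ calls and returns $\hat h\in\mathrm{conv}(\mathcal H)$ such that, with probability at least $1-\zeta$,*
$$\max_j\|\hat h-h_0\|^2_{L^2(D_j)}\le\mathrm{OPT}+\epsilon+2\gamma+\widetilde O\Bigg(\frac{B^2}\gamma\sqrt{\frac{\sqrt M\log|\mathcal H|}n}\Bigg).$$
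*Here $\widetilde O$ hides logarithms of $M,B,1/\gamma$ and $1/\zeta$.*

## 4 Lower Bounds

We now show that regret admits no such savings. The learner knows the class only through the oracle. Proofs are in Appendix B.

**Theorem 4.1 (Regret Needs Linearly Many Calls).** *Let $M\ge33$ and $B=2$. Suppose a randomized algorithm makes at most $T$ calls and, for every convex class, returns with probability at least $1/2$ a member of the class whose worst-group regret is within $1/200$ of optimal. Then $T\ge M/4-5$, even if the algorithm knows $P$. The same holds for objective (1) with $\mathcal F=\mathcal H-\mathcal H$.*

The hard classes have dimension at most $M$. So Theorem 3.3 achieves (2) on them, to any constant accuracy, with $O(M)$ samples and $O(\log M)$ calls.

For the next result, call a learner *black-box* if it sees a covariate $x$ only through the weights $w_j(x)$ and the values at $x$ of hypotheses returned by the oracle. This applies both in training and in prediction. Its output may be any function of those values. The algorithms of Theorems 3.3 and 3.4 are black-box, as is MRO.

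**Theorem 4.2 (The Square Root Is Necessary).** *There is a constant $c_0>0$ such that the following holds for $B=101$, $n\ge3$ and $1\le T\le c_0\sqrt{M/\log n}$. For every randomized black-box learner using $n$ samples and $T$ calls, there is an instance with*
$$\log|\mathcal H|=O(M\log M\log n),\qquad \epsilon\le\mathrm{OPT}\le0.015,$$
*on which $\max_j\|\hat h-h_0\|^2_{L^2(D_j)}\ge0.24$ with probability at least $3/4$.*

With $n=M^2$, the sampling error of Theorem 3.4 tends to zero on these instances. The two theorems therefore match up to logarithms. Passing to convex hulls also shows that linear optimization alone cannot beat $\widetilde\Omega(\sqrt M)$ for convex classes. The regression oracle is needed in Theorem 3.3.

### 4.1 Discussion

The moment and regret objectives lead to the same guarantee (2), but their oracle costs differ exponentially once the adversary may be enlarged. This supports the idea of a shared adversary, although our construction is not the gradient heuristic of Hastings et al.

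The results have three limitations.

- They need overlap. Disjoint groups force $B\ge M$, and our bounds then give no savings.
- They count calls to exact oracles. Other arithmetic still grows with $M$, since the weights must be read.
- Our sampling errors are larger than those of MRO by polynomial factors in $B/\gamma$. For general classes they also carry polynomial factors in $M$.

We do not know the optimal dependence on $B/\gamma$.

## 5 Broader Impact

When each protected group costs a training run, there is a reason to keep the list of groups short. Our results weaken that reason for large overlapping groups. They do not help with very small groups, which may be the ones most in need of protection.

## A Proofs from Section 3

### A.1 Preliminary Lemmas

We use three standard facts.

**(F1)** With $M$ experts and payoffs in an interval of length $G$, multiplicative weights has average regret at most $G\sqrt{\log M/(2T)}$ over $T$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

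**(F2)** With probability at least $1-\zeta$, we have $\upsilon=O\big(B\hat{\mathcal R}(\mathcal H)+B\sqrt{\log(M/\zeta)/n}\big)$. This is the Rademacher bound (Mohri et al., 2018, Theorem 3.3), together with contraction and a union bound over groups.

**(F3)** Let $G$ be a convex function of independent variables, each ranging over an interval of length one. If $G$ is $\lambda$-Lipschitz in the ordinary Euclidean norm, then $\Pr(G>\mathbb EG+t)\le e^{-t^2/(2\lambda^2)}$ (Boucheron et al., 2013, Theorem 6.10).

### A.2 Proof of Lemma 3.1

Run multiplicative weights over the groups. Given the weights $\pi_t$, one call finds $h_t\in\mathcal H$ minimizing $\sum_j\pi_{t,j}\hat L_j(h)$. Group $j$ receives the payoff $\hat L_j(h_t)-\hat L_j(p_j)\in[-\gamma,B]$. Take $T=O(B^2\gamma^{-2}\log M)$. By (F1) and (4), for every $j$ and every $h\in\mathcal H$,
$$\begin{aligned}\frac1T\sum_t\hat L_j(h_t)&\le\hat L_j(p_j)+\max_k[\hat L_k(h)-\hat L_k(p_k)]+\gamma\\&\le\min_{h'\in\mathcal H}\hat L_j(h')+\max_k[\hat L_k(h)-\hat L_k(h_0)]+2\gamma+\rho.\end{aligned}$$
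Replacing the four empirical losses by population losses costs $4\upsilon$. Subtract $L_j(h_0)$ from both sides and use $L_j(h)-L_j(h_0)=\|h-h_0\|^2_{L^2(D_j)}$. By convexity of $L_j$, the claim holds for $\hat h=\frac1T\sum_th_t$. ∎

### A.3 Proof of Theorem 3.2

There are at most $1+N(k_1k_2+1)$ calls, as claimed.

*Progress.* The potential $\|Y-p\|^2$ starts at most $1$. While it is at most $1$, we have $\|b_j\|\le1$ and $\|h^\circ-p\|\le2$. Step 1 then decreases it by at least $\alpha^2/2-\alpha^2/4=\alpha^2/4$. Step 3, with $f=\Pi b_j$, decreases it by
$$2\langle b_j,f\rangle-\|v_jf\|^2\ \ge\ V_{\Lambda\mathcal F}(b_j)\ \ge\ \max\{s(b_j),\|f\|^2\}.\tag{5}$$
The last inequality uses Lemma 2.3 and the optimality condition $\langle b_j-f,f\rangle\ge0$. So the potential never increases.

*Estimation.* Condition on the previous rounds and write $s=s(b_j)$. By Lemma 2.3 and Chebyshev's inequality, each average is within
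$$\sqrt{24s/k_1}\le s/2+\alpha^2/4$$
of $s$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-k_2/8}$. Hence, with probability at least $1-\zeta$, all estimates in all rounds satisfy it. We work on this event.

*Termination.* If $\hat s_j>\alpha^2$, then $s(b_j)>\alpha^2/2$. Every update therefore decreases the potential by at least $\alpha^2/4$. Since $N\alpha^2/4>1$, the algorithm stops in Step 3.

At that point $s(b_j)\le\frac52\alpha^2$ for every $j$, so $V_{\mathcal F}(b_j)\le\frac72\alpha^2$ by Lemma 2.3. Take $f\in\mathcal F$ and let $c=\langle b_j,f\rangle$. Since $\|f\|\le1$, we have $|c|\le1$ and $cf\in\mathcal F$. Testing with $cf$ gives $V_{\mathcal F}(b_j)\ge c^2$, so $|c|\le2\alpha$.

Finally, write $h+f-p=(h-h^\circ)+f+(h^\circ-p)$. The first two terms lie in $\mathcal F$, and Step 1 did not apply in the last round. Hence
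$$\hat L_j(h+f)\ge\hat L_j(p)-2B\langle b_j,h+f-p\rangle\ge\hat L_j(p)-10B\alpha=\hat L_j(p)-\gamma.\qquad∎$$

### A.4 Proof of Theorem 3.3

We apply Lemma 3.1 with every $p_j=p$. Theorem 3.2 with $f=0$ gives the right side of (4). For the left side, condition on the covariates and put $\xi=Y-h_0$. Expanding the square gives
$$\hat L_j(p)\ge\hat L_j(h_0)-2B\langle\xi,v_j(p-h_0)\rangle.\tag{6}$$
The hypothesis $h^\circ$ does not depend on the labels. By Hoeffding's inequality, $\max_j\langle\xi,v_j(h^\circ-h_0)\rangle=O(\sqrt{\log(M/\zeta)/n})$ with probability at least $1-\zeta$.

Let $f_t$ be the projections used in Step 3. Step 1 multiplies $p-h^\circ$ by a vector of the form $1-\frac\alpha4v_k$. Therefore
$$v_j(p-h^\circ)=\sum_t\omega_tf_t,$$
where each $\omega_t$ belongs to
$$\Omega=\Big\{v_jv_k\prod_{i=1}^m\big(1-\tfrac\alpha4v_{j_i}\big):\ 0\le m\le N,\ \ j,k,j_i\in[M]\Big\}\subset[0,1]^n.$$
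This set does not depend on the labels, and $|\Omega|\le(M+1)^{N+2}$.

By (5), $\sum_t\|f_t\|^2\le1$. Hence $\sum_t(\alpha+\|f_t\|)\le N\alpha+\sqrt N\le8/\alpha$. Also $f_t/(\alpha+\|f_t\|)\in\mathcal F_*$. It follows that
$$\langle\xi,v_j(p-h^\circ)\rangle\le\frac8\alpha\max_{\omega\in\Omega}G_\omega,\qquad G_\omega=\sup_{f\in\mathcal F_*}\langle\xi,\omega f\rangle.$$
Symmetrization and contraction give $\mathbb EG_\omega\le2\mathfrak R$. As a function of the labels, $G_\omega$ is convex and $n^{-1/2}$-Lipschitz. By (F3), with probability at least $1-\zeta$,
$$\max_\omega G_\omega\le2\mathfrak R+\sqrt{2\log(|\Omega|/\zeta)/n}.$$
So (4) holds with
$$\rho=O\big(B\alpha^{-1}\mathfrak R+B\alpha^{-2}\sqrt{\log(M/\zeta)/n}\big).$$
Since $\mathcal H-h^\circ\subseteq\mathcal F_*$, we have $\hat{\mathcal R}(\mathcal H)\le\mathfrak R$, and (F2) bounds $\upsilon$ by the same expression. Rescaling $\zeta$ completes the proof. ∎

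### A.5 Proof of Theorem 3.4

In this proof set
$$\alpha=\frac\gamma{2B},\quad k=\lceil\sqrt M\rceil,\quad N=\Big\lceil\frac{8k}{\alpha^2}\Big\rceil,\quad m=\Big\lceil8\log\frac{N+k}\zeta\Big\rceil.$$
Split the groups into at most $k$ batches of size at most $k$. Start from $p=0$, and process the batches in order without resetting $p$.

A *trial* for batch $S$ draws independent uniform signs $\sigma_j$ and sets $u=\sum_{j\in S}\sigma_jv_j$. One call then finds $h\in\mathcal H$ maximizing $\langle u(Y-p),h\rangle$. The trial succeeds if
$$\|u\|^2\le8k\quad\text{and}\quad\langle u(Y-p),h-p\rangle>\alpha.$$
On success, replace $p$ by $p+\frac\alpha{8k}u(h-p)$, clipped to $[-\frac12,\frac12]$. After $m$ consecutive failures, record $p_j=p$ for all $j\in S$ and move to the next batch.

*Number of calls.* Since $|h-p|\le1$ coordinatewise, each success decreases $\|Y-p\|^2$ by at least $\alpha^2/(8k)$. There are thus at most $N$ successes, and at most $T=m(N+k)$ trials.

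*Right side of (4).* Suppose some $j\in S$ and $h\in\mathcal H$ have $\langle v_j(Y-p),h-p\rangle>\alpha$. With probability at least $1/4$, we have $\sigma_j=1$ and the other groups contribute a nonnegative total to $\langle u(Y-p),h-p\rangle$. Markov's inequality gives $\Pr(\|u\|^2>8k)\le1/8$. So the trial succeeds with probability at least $1/8$.

The algorithm visits at most $N+k$ pairs $(p,S)$. With probability at least $1-\zeta$, it never finishes a batch that has such a violation. In that case $\hat L_j(h)\ge\hat L_j(p_j)-2B\alpha=\hat L_j(p_j)-\gamma$ for all $j$ and $h$.

*Left side of (4).* Draw all $T$ sign vectors in advance, and condition on them and on the covariates. Each update is specified by a sign vector, a batch and a hypothesis. Every $p_j$ therefore lies in a set of at most $(1+Tk|\mathcal H|)^N$ vectors in $[-\frac12,\frac12]^n$ that does not depend on the labels. By (6), Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ we may take
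$$\rho=O\Big(B\sqrt{\big(N\log(2Tk|\mathcal H|)+\log(M/\zeta)\big)/n}\Big).$$
Now apply Lemma 3.1 and (F2), using $\hat{\mathcal R}(\mathcal H)=O(\sqrt{\log|\mathcal H|/n})$, and rescale $\zeta$. ∎

## B Proofs from Section 4

Both constructions use values in $[-1,1]$. Halving all values restores our normalization and divides squared errors by four. In this appendix, $u\cdot v$ and $|u|$ denote the ordinary Euclidean inner product and norm.

### B.1 Proof of Theorem 4.1

Let $X$ be uniform on $\{\pm1\}^M$, let $Y=1$, and let $w_j(x)=1+x_j$. For $h_\theta(x)=\theta\cdot x$ we have $L_j(\theta)=|e_j-\theta|^2$. With $\Delta$ the probability simplex, define
$$\Theta_0=\{\theta\in\Delta:\theta_k\le\tfrac12\ \text{for all }k\},\qquad \Theta_J=\{\theta\in\Delta:\theta_k\le\tfrac12\ \text{for all }k\ne J\}.$$
Instance $J\in[M]$ has the class $\{h_\theta:\theta\in\Theta_J\}$. The data distribution does not depend on $J$.

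*A good solution nearly identifies $J$.* Let $R_j(\theta)$ be the regret on group $j$. The moment violation is
$$V_j(\theta)=L_j(\theta)-\min_{f\in\Theta_J-\Theta_J}L_j(\theta+f)\ \ge\ R_j(\theta).$$
Since $e_J\in\Theta_J$, we have $R_J(\theta)=V_J(\theta)=L_J(\theta)\ge(1-\theta_J)^2$. For $k\ne J$, the $k$th coordinate of $\theta+f$ is at most $\theta_k+\frac12\le1$. Hence
$$V_k(\theta)\le1-2\theta_k+|\theta|^2-(\tfrac12-\theta_k)^2\le\tfrac34+|\theta|^2.$$
Choose $\theta_J=1/8$ and spread the remaining mass evenly. Then $L_J(\theta)=\frac34+|\theta|^2$, and $|\theta|^2\le0.04$ because $M\ge33$. So both objectives have optimal value at most $0.79$. Any solution within $1/50$ of optimal has $(1-\theta_J)^2\le0.81$, that is, $\theta_J\ge0.1$. A given output therefore succeeds for at most ten values of $J$.

*A call tests at most two values of $J$.* Answer a query using $\Theta_0$, and let $\ell$ be the gradient of its concave objective at the answer. The answer remains optimal over a larger convex set if it still maximizes $\ell$ there.

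The maximum of $\ell$ over $\Theta_0$ is the average of its two largest coordinates. The maximum over $\Theta_J$ is the same, unless $\ell_J$ is the unique largest coordinate. For a query over the difference set, apply this observation to both $\ell$ and $-\ell$. So the answer is valid for all but at most two values of $J$. Let the oracle of instance $J$ return this answer whenever it is valid.

Fix the sample and the algorithm's randomness, and run it for at most $T$ calls against $\Theta_0$. This is also its run on all but $2T$ of the instances. For uniform $J$, it thus succeeds with probability at most $(2T+10)/M$. This is at least $1/2$ only if $T\ge M/4-5$. ∎

### B.2 Proof of Theorem 4.2

We hide one good hypothesis among decoys. A query aimed at many groups will be answered by a decoy, and a query aimed at few groups will probably miss the right one.

**Preliminary facts.**

**(G1)** *If $W$ is a vector of independent signs and $\Pr(\mathcal E)\ge e^{-\kappa}$, then $e=\mathbb E[W|\mathcal E]-\mathbb EW$ has $|e|\le\sqrt{2\kappa}$.* Indeed, Jensen's inequality and Hoeffding's lemma give
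$$\exp(|e|^2)\le\mathbb E\big[\exp(e\cdot(W-\mathbb EW))\,\big|\,\mathcal E\big]\le\exp(\kappa+|e|^2/2).$$

**(G2)** *Let $Y$ be a uniform sign. Given $Y$, let $W_i$ be independent signs with means $\tau_iY$. Then $\eta=\mathbb E[Y|W]$ has $\mathbb E\eta^2\le\sum_i\tau_i^2$.* Indeed, if $P_\pm$ are the two conditional laws of $W$, then
$$\mathbb E\sqrt{1-\eta^2}=\sum_w\sqrt{P_+(w)P_-(w)}=\prod_i\sqrt{1-\tau_i^2}.$$
Jensen's inequality gives $1-\mathbb E\eta^2\ge\prod_i(1-\tau_i^2)\ge1-\sum_i\tau_i^2$.

**(G3)** *For $Q\ge2$ there is a symmetric set $\mathcal G\subset\{\pm1\}^Q$ of size $Q^{O(1)}$ whose convex hull contains the ball of radius $1/\sqrt3$.* Take a four-wise independent sample space (Alon et al., 1986) together with its negation. For any $c$, Hölder's inequality gives
$$\max_{G\in\mathcal G}c\cdot G\ge\mathbb E|c\cdot G|\ge\frac{(\mathbb E(c\cdot G)^2)^{3/2}}{(\mathbb E(c\cdot G)^4)^{1/2}}\ge\frac{|c|}{\sqrt3}.$$

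**The instances.** For a large constant $C$, set
$$\tau=\frac1{10\sqrt T},\quad K=\lceil CT\log n\rceil,\quad Q=100n^2,\quad \kappa=\log(100\,T^{T+1}M^K).$$
Choose $c_0$ small enough that $T(K+1)\le M/10$.

Draw independently a uniform sign $Y$, a uniform identifier $I\in[Q]$, and memberships $A_1,\dots,A_M\sim\mathrm{Bernoulli}(1/101)$. Put $w_j=101A_j$. Given these, draw the following independent signs:

- the *layers* $U_1,\dots,U_T$, each with mean $\tau Y$;
- $Z_1,\dots,Z_M$, where $Z_j=Y$ if $A_j=1$, and $Z_j$ has mean $-Y/10$ otherwise.

Let $(\mu_j,\delta_j)=(1,1)$ if $A_j=1$, and $(\mu_j,\delta_j)=(\frac1{10},-\frac1{100})$ otherwise. Then
$$\mathbb E[\mu_jZ_j\mid Y,A,I]=Y\delta_j,\qquad\mathbb E\delta_j=0.$$

A *pattern* $d$ is a sign-valued function specified by a layer $\ell$, a set $S\subset[M]$ of size $K$, and a partition of $[Q]$ into at most $6000\kappa$ intervals. For $I$ in each interval, $d$ equals one of

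- $G(I)$, for some $G\in\mathcal G$;
- $U_\ell\,\psi(\sum_{j\in S}A_j)$, for some $\psi:\{0,\dots,K\}\to\{\pm1\}$.

The choices on different intervals are unrelated. The *decoys* are all functions $\mu_jd$.

Instance $J$ has covariate $X=(A,I,U,Z_J)$. Its class consists of the decoys and $h_J^*=\mu_JZ_J$. Counting patterns gives
$$\log|\mathcal H|=O(\kappa K)=O(K^2\log M)=O(M\log M\log n).$$

Condition on $(A,I)$. If $A_J=1$, then $h_0=h_J^*=Y$. If $A_J=0$, then (G2) gives $\mathbb Eh_0^2\le T\tau^2+0.01=0.02$, so $\mathbb E(h_J^*-h_0)^2\le2(0.01+0.02)$. Hence $\epsilon\le\mathrm{OPT}\le0.06$.

On $D_J$ we have $h_0=Y$. By (G2), every function of $(A,I,U)$ has squared error at least $0.99$ there. A black-box learner that receives only decoys outputs such a function. It remains to show that this usually happens.

**The null run.** From now on all variables denote their vectors of values on the sample. Let $\mathcal P=(Y,A,I)$. For a set $S$ of size $K$, write $\bar\mu$ and $\bar\delta$ for the averages of $\mu_j$ and $\delta_j$ over $j\in S$. Call point $i$ *exceptional for $S$* if $|\bar\delta_i|>\tau/20$.

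By Hoeffding's inequality, a point is exceptional with probability at most $2\exp(-K/(21000T))$. This is at most $1/(en)$ for large $C$. So a given $S$ has more than $\kappa$ exceptional points with probability at most $e^{-\kappa}$. With probability at least $0.98$, the identifiers are distinct and every $S$ has at most $\kappa$ exceptional points. Fix such a $\mathcal P$, and fix the learner's randomness.

In the *null run*, each query is answered by the first optimal decoy in a fixed ordering of their descriptions. This run is a function of $U$, which is independent of the $Z_j$ given $\mathcal P$. Say that $j$ *wins* at step $t$ if $h_j^*$ has a strictly larger objective value than every decoy. Say that $j$ is *visible* at step $t$ if it wins with probability at least $1/M$ over $Z_j$, given $U$.

**Claim.** *With probability at least $0.99$ over $U$, fewer than $K$ indices are visible at each step.*

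*Proof.* Fix a step $t$, layers $\ell_1,\dots,\ell_{t-1}$, and a set $S$ of size $K$. Let $\mathcal E$ be the event that the first $t-1$ answers use these layers and that every $j\in S$ is visible at step $t$. There are at most $T^{T+1}M^K$ such events. It suffices to prove $\Pr(\mathcal E)<e^{-\kappa}$ conditionally on $U_{\ell_1},\dots,U_{\ell_{t-1}}$.

An answer that uses layer $\ell_s$ is the first optimal decoy within that layer. So, on $\mathcal E$, the conditioning determines all previous answers, and hence the $t$th query $(c,a)$.

Suppose that $\Pr(\mathcal E)\ge e^{-\kappa}$. Choose a layer $\ell$ not among $\ell_1,\dots,\ell_{t-1}$, and for $j\in S$ define
$$\bar U=\mathbb E[U_\ell\mid\mathcal E],\qquad \bar Z_j=\mathbb E\big[\ \mathbb E[Z_j\mid U,\ j\text{ wins}]\ \big|\ \mathcal E\big].$$
By (G1),
$$|\bar U-\tau Y|\le\sqrt{2\kappa},\qquad |\bar Z_j-\mathbb EZ_j|\le\sqrt{2\log M}.\tag{7}$$

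Consider patterns $d$ with layer $\ell$ and set $S$. Let $\bar d$ be $d$ with $U_\ell$ replaced by $\bar U$. The functions $h_j^*$ and $\mu_jd$ have the same square, so whenever $j$ wins we have $c\cdot(\mu_jZ_j)>c\cdot(\mu_jd)$. Taking the above expectations and averaging over $j\in S$ gives, for every such pattern,
$$c\cdot(\bar\mu z)>c\cdot(\bar\mu\bar d),\qquad\text{where } z=\frac{\sum_{j\in S}\mu_j\bar Z_j}{\sum_{j\in S}\mu_j}\in[-1,1]^n.\tag{8}$$
We contradict (8) by showing that $z$ is a convex combination of the vectors $\bar d$.

Let $\psi^*=\bar\delta/(\tau\bar\mu)$ at non-exceptional points, and let $\psi^*=0$ elsewhere. This is a function of $\sum_{j\in S}A_j$, and it takes values in $[-\frac12,\frac12]$ because $\bar\mu\ge\frac1{10}$. By (7), on the non-exceptional points,
$$z=\bar U\psi^*+e,\qquad |e|\le10\sqrt{2\log M}+\tfrac12\sqrt{2\kappa}\le15\sqrt\kappa.$$

Scan the sample in order of identifiers. Close the current interval just before any point that is exceptional, or that would raise the interval's total of $e_i^2$ above $1/12$. Give that point an interval of its own. This happens at most $\kappa+12\cdot225\kappa$ times, so there are at most $6000\kappa$ intervals.

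On an interval with one sample point, members of $\mathcal G$ supply both signs, and $z_i\in[-1,1]$ is a mixture of them. On every other interval,
$$z=\tfrac12\,\bar U(2\psi^*)+\tfrac12(2e).$$
Here $2\psi^*$ is a mixture of sign functions $\psi$. The restriction of $2e$ has norm at most $1/\sqrt3$, so by (G3) it is a mixture of restrictions of members of $\mathcal G$. Choosing independently on each interval writes $z$ as a mixture of the $\bar d$. This contradicts (8) and proves the claim. ∎

**Conclusion.** Draw $J$ uniformly. On the event of the claim, at each step $J$ is visible with probability at most $K/M$. If it is not visible, it wins with probability at most $1/M$. So $J$ wins at some step of the null run with probability at most
$$0.02+0.01+T(K+1)/M\le0.13.$$
This bound holds after averaging over the learner's randomness, and therefore for some fixed $J$.

Let the oracle of instance $J$ return the null answer unless $J$ wins. With probability at least $0.87$, the learner receives only decoys, and its error on $D_J$ is at least $0.99$. Dividing the errors by four gives the theorem. ∎
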